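# Edge formation and near-minimax rates for the quadratic iterated graph Laplacian

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard iterated graph Laplacian scheme solves a sequence of Tikhonov problems, each penalized by the graph Laplacian of the previous reconstruction. We prove that it turns blurred edges into sharp, correctly placed ones in the following setting. The image is piecewise Lipschitz, with separated $C^2$ edges and jumps bounded below. The penalty is quadratic, and the data term acts as a smoothing at the scale $\rho$ of the graph radius. The initial reconstruction is a symmetric blur of the image at a small fixed fraction of that scale, and the errors in it and in the back-projected data are $O(\rho)$.

With suitable fixed parameters, the transition layer around each edge shrinks geometrically until its width is $O(\rho^2)$. Another $O(\log\log(1/\rho))$ steps with smaller bandwidths, followed by clipping, bring the squared error from order $\rho$ down to $O(\rho^2)$. For tomography with $k$ equispaced angles, white noise of level $\varepsilon$ and a filtered data norm, the scheme started from filtered backprojection has mean squared error $O(k^{-2}\log k+(\varepsilon^2\log(1/\varepsilon))^{2/5})$ on every sufficiently fine grid. This is minimax up to logarithmic factors. We prove the corresponding result for blurs of order at least $1/2$.

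## 1 Introduction

We consider the recovery of an image $x_{\rm gt}$ from noisy data $y$ in the linear model

$$Kx=y, \tag{ME}$$

where $K$ discretizes a blur or a tomographic projection. The graphLa+Ψ method of Bianchi et al. [6] builds a graph from a preliminary reconstruction $x_0$ and uses its Laplacian as a Tikhonov penalty. The *standard iterative scheme* [5, 1] repeats this step:

$$x_n\in\operatorname*{argmin}_x\Big\{\tfrac12\|Kx-y\|_Y^2+\tfrac{\alpha_n}{q}\|\Delta_{x_{n-1}}x\|_q^q\Big\}. \tag{1.1}$$

Here $\Delta_z$ joins pixels $i,j$ that are at most $R$ lattice steps apart, with weight $\exp(-|z(i)-z(j)|^2/\sigma^2)$.

In the experiments of Aleotti, Bianchi, Boßmann, Donatelli and Maurino [1], a few iterations sharpen the reconstruction, and the error then reaches a plateau. Their theory gives stability and, for vanishing noise, convergence to a set of solutions of the exact equation. Related regularization results appear in [6] for a single step and in [4] for an explicit iteration. These results do not compare $x_n$ with $x_0$, so they leave open whether updating the graph helps, and by how much. An analysis of sparse-angle computed tomography (CT) that is uniform in the grid is also left open in [1].

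We answer these questions for $q=2$ and for *cartoon images*: piecewise Lipschitz images with separated $C^2$ edges and jumps bounded below. Let $\rho$ be the physical radius of the graph. We assume that $K^*K$ is close to a convolution at scale $\rho$, that $x_0$ is a symmetric blur of the image at scale $\rho/M$ for a large constant $M$, and that the errors in $x_0$ and $K^*y$ are $O(\rho)$. There are three results.

1. **Edge formation (Theorem 5.1).** Keep $\alpha$, $R$ and a small $\sigma$ fixed along the iteration. After $n$ steps, the transition layer around an edge has width between $c\rho\sigma^{2n}$ and $C\rho(C\sigma^2)^n$, until it reaches the order $\rho^2$. From then on it stays within $O(\rho^2)$ of the true edge.

2. **Error bound (Theorem 5.2).** After $O(\log\log(1/\rho))$ further steps with smaller $\sigma$ and a contrast cap, and clipping to $[0,1]$, the squared error is $O(\rho^2)$. For an image with at least one edge, that of $x_0$ is at least of order $\rho$.

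3. **Rates (Theorem 6.1).** With filtered data norms, the mean squared error is at most a constant times
$$\frac{\log k}{k^2}+\Big(\varepsilon^2\log\frac1\varepsilon\Big)^{2/5}\qquad\text{or}\qquad\Big(\varepsilon^2\log\frac1\varepsilon\Big)^{1/(2+s)}.$$
The first bound is for CT with $k$ equispaced angles, and the second for a blur of order $s\ge1/2$, both in white noise of level $\varepsilon$. No method does better, apart from the logarithms.

For complete Radon data, Candès and Donoho [8] showed that curvelet shrinkage attains the minimax rate $\varepsilon^{4/5}$ up to logarithms, whereas traditional linear methods give $\varepsilon^{1/2}$ and wavelet shrinkage gives $\varepsilon^{2/3}$. See [9] for shearlets. Their class requires $C^2$ pieces but no lower bound on the jumps. The graph iteration thus takes filtered backprojection from the linear exponent to the optimal one, and about $\varepsilon^{-2/5}$ angles suffice. It does so with $O(\log(1/\rho))$ linear solves and without a directional dictionary.

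In related work, Alberti et al. [2] treat random angles and deterministic noise, and obtain a squared error of order $k^{-1/2}$, up to logarithms, for cartoon-like images. Boundary estimation is studied in [12, 11]. For denoising, [3] analyzes a single pass of neighborhood filters. Our contribution is the analysis of the iteration (1.1); the lower bounds use standard techniques and are included for completeness.

Two known ideas underlie the proof. Neighborhood filters move intensities towards local modes and can create shocks [15, 7]. Also, a symmetric blur of width $\ell$ displaces the mid-level line of a $C^2$ edge by only $O(\ell^2)$, a fact used in threshold dynamics [13]. We show that each pixel near an edge follows a bistable scalar recursion. However, the global solve perturbs that recursion by terms that do not vanish with $\rho$. The main task is to prove that these terms remain antisymmetric across the edge up to $O(\rho)$, uniformly in $n$.

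Unlike [1], we let $R$ grow with the number of pixels, because the graph must reach across the initial blur. We use neither a source condition nor the joint coercivity hypothesis of [1].

Section 2 fixes the setting and Section 3 treats one step. Section 4 introduces the scheme and the scalar recursion. Section 5 proves the main theorems, and Section 6 gives the rates. Appendix A checks the hypotheses for CT and deblurring.

## 2 Graph setting and image model

Divide $\Omega=[0,1]^2$ into $N=h^{-2}$ square pixels, and let $P$ be the set of their centers. On $X=\mathbb R^P$ we use the inner product $(u,v)=h^2\sum_iu(i)v(i)$ and its norm $\|\cdot\|_2$. The operator $K$ maps $X$ into a Hilbert space $Y$.

Put $\rho=Rh$, and assume throughout that $h\le\rho^2$. Let $B_i$ be the set of pixels at Manhattan distance at most $\rho$ from $i$. We call them the neighbors of $i$. A full neighborhood has $b=2R^2+2R+1$ elements, and we write
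$$\langle v\rangle_i=b^{-1}\sum_{j\in B_i}v(j).$$

Given $z\in X$, a bandwidth $\sigma$ and a contrast cap $B_{\rm c}\in(0,\infty]$, define
$$\omega_z(i,j)=\exp\big(-\min\{|z(i)-z(j)|,B_{\rm c}\}^2/\sigma^2\big),\qquad L_zu(i)=\big\langle\omega_z(i,\cdot)(u(i)-u)\big\rangle_i .$$
Thus $L_z=b^{-1}\Delta_z$, with $\Delta_z$ as in [1]. One step of (1.1), with $q=2$ and $\alpha=b^{-2}$, is
$$T_{\sigma,B_{\rm c}}(z)=\operatorname*{argmin}_u\big\{\|Ku-y\|_Y^2+\|L_zu\|_2^2\big\}.$$

**Definition 1 (Cartoon images).** Fix $0<\gamma\le1/20$. A function $f:\mathbb R^2\to[0,1]$ belongs to $\mathcal C_\gamma$ if it vanishes outside $[\gamma,1-\gamma]^2$ and there is a finite union $\Gamma$ of disjoint simple closed $C^2$ curves such that:

- at every $a\in\Gamma$, the two open tangent discs of radius $\gamma$ do not meet $\Gamma$;
- $f$ is $\gamma^{-1}$-Lipschitz on each *region*, that is, on each component of $\mathbb R^2\setminus\Gamma$;
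- the two limits of $f$ at every $a\in\Gamma$ differ by at least $\gamma$.

Points of $\Gamma$ are assigned to the brighter side and take its limiting value.

The ground truth is $x_{\rm gt}=f|_P$ with $f\in\mathcal C_\gamma$. For $a\in\Gamma$, write the two limits as $m\pm J/2$, where $\gamma\le J\le1$. Let $\nu$ be the unit normal towards the brighter side, and put $f^a(\xi)=m+\frac J2\operatorname{sign}((\xi-a)\cdot\nu)$. The tangent discs give

$$|f(\xi)-f^a(\xi)|\le C|\xi-a|+\mathbf 1\big\{|(\xi-a)\cdot\nu|\le|\xi-a|^2/(2\gamma)\big\}. \tag{2.1}$$

They also imply that, at scales much smaller than $\gamma$, the set $\Gamma$ is locally a single, nearly straight arc. We set
$$\operatorname{dist}(i)=\operatorname{dist}(i,\Gamma),\qquad S_\mu=\{i\in P:\operatorname{dist}(i)\le\mu\rho\}.$$

**Constants.** The constants $c,C$ depend only on $\gamma$ and on the quantities $C_0,\psi,\varphi$ in Hypotheses 1 and 2. A constant $C_\sigma$ may also depend on $\sigma$, and $C_M$ on both $\sigma$ and the parameter $M$ of Hypothesis 2. We always take first $\sigma$ small, then $M$ large, and finally $\rho$ small. No constant or threshold depends on $N$, on $f$, or on the iteration number.

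### 2.1 Local norms

For a constant $\kappa\in(0,1/4]$, to be fixed in Lemma 1, define
$$[v]_i=\frac1b\sum_{j\in P}e^{-\kappa|i-j|/\rho}|v(j)|,\qquad \mathcal Mv(i)=\frac1b\sum_{j\in P}e^{-2\kappa|i-j|/\rho}|v(j)|.$$
By the triangle inequality,

$$\langle|v|\rangle_i\le C\mathcal Mv(i)\le C[v]_i,\qquad[\mathcal Mv]_i\le C[v]_i. \tag{2.2}$$

Let $\rho\le\mu\le1$ and $S\subset S_{4\mu}$. A disc of radius $\rho$ contains at most $C\mu b$ pixels of $S$. Hence

$$[\mathbf 1_S]_i\le C\mu,\qquad[\mathbf 1_S\mathcal Mv]_i\le C\mu[v]_i. \tag{2.3}$$

Likewise, if $\Lambda(j)=1+|j-o|^2/\rho^2$ for some $o\in P$, then

$$[\Lambda]_i\le C\Lambda(i),\qquad[\mathbf 1_S\Lambda]_i\le C\mu\Lambda(i). \tag{2.4}$$

For a pair $V=(v,w)$, these quantities refer to $|V|=|v|+|w|$.

## 3 Single iteration step and local stability

Let $\psi:\mathbb R^2\to\mathbb R$ be even and positive definite, with $\int\psi=1$ and $|\psi(\xi)|+|\nabla\psi(\xi)|\le C_0e^{-|\xi|}$. Let $H$ be the matrix
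$$H(i,j)=R^{-2}\psi((i-j)/\rho).$$
It is positive semidefinite and satisfies $|Hv|\le C\mathcal Mv$.

**Hypothesis 1 (Data term).** We have
$$\|K^*K-H\|_{\infty\to\infty}\le C_0\rho^2,\qquad\|K^*(y-Kx_{\rm gt})\|_\infty\le C_0\rho .$$

For small $\rho$ this gives $K\mathbf 1\ne0$. Since $\ker L_z$ consists of the constants, $u=T_{\sigma,B_{\rm c}}(z)$ is uniquely defined. Put
$$e=u-x_{\rm gt},\qquad p=L_zu,\qquad\zeta=K^*(y-Kx_{\rm gt})-(K^*K-H)e.$$
The normal equation becomes

$$L_ze-p=-L_zx_{\rm gt},\qquad He+L_zp=\zeta. \tag{3.1}$$

We therefore study the operator $\mathcal A(v,w)=(Lv-w,\;Hv+Lw)$, where $L$ is the Laplacian of weights $\omega$. Write $\deg(i)=\langle\omega(i,\cdot)\rangle_i$.

We start with the ideal graph. Its weight $\omega_0(i,j)$ is $1$ for neighbors in the same region and $0$ otherwise. The associated objects are $L_0$, $\mathcal A_0$ and $\deg_0$, and we have $\deg_0\ge c$.

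**Lemma 1.** *For a suitable $\kappa$, and for small $\rho$, we have $[V]_i\le C[\mathcal A_0V]_i$ for all $V$ and $i$.*

*Proof.* We first prove coercivity. Fix $A\ge1$, and write $i\sim j$ if $i,j$ lie in the same region and $|i-j|\le4A\rho$. For small $\rho$, two such pixels are joined by a chain of at most $C_A$ discs of radius $\rho/20$, contained in $\Omega$ and in that region. The chain can be chosen so that consecutive members, including the endpoints $i$ and $j$, lie in a set of diameter $\rho/2$.

Each disc contains at least $cb$ pixels. Put $\mathsf e(l)=\langle\omega_0(l,\cdot)(v(l)-v)^2\rangle_l$. Comparing the means of $v$ along the chain gives
$$(v(i)-v(j))^2\le C_A\Big(\mathsf e(i)+\mathsf e(j)+b^{-1}\!\!\sum_{|l-i|\le C_A\rho}\!\!\mathsf e(l)\Big).$$
Summing, we obtain

$$h^2b^{-1}\sum_{i\sim j}(v(i)-v(j))^2\le C_A(L_0v,v). \tag{3.2}$$

Let $P_A$ be the set of pixels at distance at least $A\rho$ from $\Gamma\cup\partial\Omega$. Every pixel is related by $\sim$ to at most $CA^2b$ pixels, of which at least $cA^2b$ lie in $P_A$. Averaging over the latter gives
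$$\|v\|_2\le C\|\mathbf 1_{P_A}v\|_2+C_A(L_0v,v)^{1/2},$$
with $C$ independent of $A$.

For $i\in P_A$ and large $A$, the entries $H(i,j)$ with $|i-j|<A\rho$ sum to at least $1/2$. The entries with $|i-j|\ge A\rho$ form a matrix of norm at most $CAe^{-A}$. Thus, by (3.2),
$$\|\mathbf 1_{P_A}v\|_2\le2\|Hv\|_2+C_A(L_0v,v)^{1/2}+CAe^{-A}\|v\|_2 .$$
Fix $A$ large enough to absorb the last term. Since $\|Hv\|_2^2\le C(Hv,v)$ and $(L_0v,v)\le\|L_0v\|_2\|v\|_2$, we conclude that $H+L_0^2\ge c$. Eliminating $w$ then shows that $\|\mathcal A_0^{-1}\|_{2\to2}\le C$.

Next we use the conjugation argument of Combes and Thomas [10]. Write $\mathcal A_0=\mathcal D-\mathcal T$, where $\mathcal D(v,w)=(\deg_0v-w,\deg_0w)$. The operator $\mathcal D$ acts pixelwise and has a bounded inverse. The entries of $\mathcal T$ are at most $Cb^{-1}e^{-|i-j|/\rho}$ in modulus. By Schur's test, conjugating $\mathcal A_0$ by the weight $e^{2\kappa|\cdot-j|/\rho}$ changes it by $O(\kappa)$ in norm. For small $\kappa$, the conjugated inverse is therefore bounded uniformly in $j$.

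Now use the identity
$$\mathcal A_0^{-1}=\mathcal D^{-1}+\mathcal D^{-1}\big(\mathcal T+\mathcal T\mathcal A_0^{-1}\mathcal T\big)\mathcal D^{-1}.$$
Column $j$ of $\mathcal T$, multiplied by the weight, has Euclidean norm at most $Cb^{-1/2}$. Row $i$, divided by the weight, has norm at most $Cb^{-1/2}e^{-2\kappa|i-j|/\rho}$. Consequently $|\mathcal A_0^{-1}E|\le C(|E|+\mathcal ME)$, and (2.2) finishes the proof. ∎

The estimate survives when the graph is uncontrolled in a thin band. Let $c_1\in(0,1)$ be a small constant. We call weights $\omega_*\le\omega\le1$ on neighboring pairs **$\mu$-accurate** if
$$\rho\le\mu\le c_1\omega_*^2,\qquad|\omega(i,j)-\omega_0(i,j)|\le c_1\quad\text{for neighbors }i,j\notin S_\mu .$$
In that case $\deg\ge\omega_*$ on $S_\mu$, and $\deg\ge c$ elsewhere.

**Lemma 2.** *Let $c_1$ be small enough and the weights $\mu$-accurate. If $\mathcal AV=(E_1,E_2)$ and $\Phi=|E_1|/\deg+|E_2|/\deg^2$, then for every $i$*
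$$[V]_i\le C[\Phi]_i,\qquad|V(i)|\le C\Phi(i)+C\deg(i)^{-2}[\Phi]_i .$$

*Proof.* Solving the second equation for $w(i)$, and then the first for $v(i)$, gives

$$|V|\le C\deg^{-2}\mathcal MV+C\Phi. \tag{3.3}$$

Let $S=S_\mu$, $V^1=\mathbf 1_SV$ and $V^0=V-V^1$. By (3.3) and (2.3),
$$[V^1]_i\le Cc_1[V]_i+C[\Phi]_i .$$

On $S$ we have $|\mathcal A_0V^0|\le C\mathcal MV^0$. Outside $S$, the identity $\mathcal A_0V^0=E+(\mathcal A_0-\mathcal A)V^0-\mathcal AV^1$ gives
$$|\mathcal A_0V^0|\le\Phi+Cc_1(|V^0|+\mathcal MV^0)+C\mathcal MV^1 .$$
Here we used that at most $C\mu b$ neighbors of any pixel lie in $S$. Lemma 1, (2.2) and (2.3) yield
$$[V^0]_i\le C[\Phi]_i+Cc_1[V^0]_i+C[V^1]_i .$$
For small $c_1$, the bounds on $[V^1]_i$ and $[V^0]_i$ give the first assertion. The second follows from (3.3). ∎

For $i\notin S_\mu$, let $\lambda(i)$ be the largest weight joining $i$ to a neighbor that lies outside $S_\mu$ and in another region. Put $\lambda(i)=0$ if there is no such neighbor, or if $i\in S_\mu$.

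**Proposition 1.** *Assume Hypothesis 1, and let $\omega_z$ be $\mu$-accurate. For small $\rho$, the quantities in (3.1) satisfy $\|\zeta\|_\infty\le C\rho$ and*
$$[e]_i+[p]_i\le C(\mu+[\lambda]_i)\quad(i\in P),\qquad|e(i)|\le C(\mu+\lambda(i)+[\lambda]_i)\quad(i\notin S_\mu).$$

*Proof.* We have $|L_zx_{\rm gt}|\le\deg$ everywhere, and $|L_zx_{\rm gt}|\le C(\mu+\lambda)$ outside $S_\mu$. So Lemma 2 applies to (3.1) with
$$\Phi\le\mathbf 1_{S_\mu}+C(\mu+\lambda)+C\|\zeta\|_\infty(1+\omega_*^{-2}\mathbf 1_{S_\mu}),\qquad[\Phi]_i\le C(\mu+[\lambda]_i+\|\zeta\|_\infty).$$
Since $\omega_*^2\ge\rho$, it gives $\|e\|_\infty\le C\rho^{-1}(1+\|\zeta\|_\infty)$. Hypothesis 1 then implies $\|\zeta\|_\infty\le C\rho(1+\|\zeta\|_\infty)$, so $\|\zeta\|_\infty\le C\rho$. The remaining assertions now follow from Lemma 2. ∎

## 4 The iterative scheme

Let $\varphi$ be a continuous, even, strictly positive probability density on $\mathbb R^2$ with $\varphi(\xi)\le C_0e^{-|\xi|}$. Put $\varphi_\ell=\ell^{-2}\varphi(\cdot/\ell)$.

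**Hypothesis 2 (Initial reconstruction).** With $\ell=\rho/M$, we have $|x_0(i)-(\varphi_\ell*f)(i)|\le C_0\rho$ for all $i\in P$.

Both hypotheses are deterministic, so $x_0$ may be computed from the same noisy data $y$. We set
$$\beta=\gamma^2/(4\sigma^2),\qquad\tau=e^{-\beta}.$$
The constant $C_*$ in the algorithm is the one from Theorem 5.1.

**Algorithm 1 (Standard scheme with a finishing phase).**

1. *Sharpening phase.* Compute
$$x_n=T_{\sigma,\infty}(x_{n-1}) \tag{4.1}$$
for $1\le n\le n_1=\lceil\log(1/\rho)/\log\beta\rceil$.
2. *Finishing phase.* For $k=1,2,\dots$, put
$$\beta_k=\min\{2^k\beta,\,-\log(C_*\sqrt\rho)\},\qquad\sigma_k=\gamma/(2\sqrt{\beta_k}),$$
and compute $x_{n_1+k}=T_{\sigma_k,\gamma/2}(x_{n_1+k-1})$. Stop after the first step with $e^{-\beta_k}=C_*\sqrt\rho$.
3. Return the last iterate, clipped to $[0,1]$. Call it $\hat x$.

Until Section 5.3, $(x_n)_{n\ge0}$ is the infinite sequence generated by (4.1), and $\mu=M^{-1/2}$. We write $e_n=x_n-x_{\rm gt}$, and $p_n,\zeta_n$ for the quantities in (3.1) at step $n$.

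### 4.1 A scalar recursion at each pixel

Let $g(t)=e^{-t^2/\sigma^2}$. For $n\ge1$, $i\in P$ and $t\in\mathbb R$, define
$$D=\langle g(t-x_{n-1})\rangle_i,\qquad U=\langle g(t-x_{n-1})\,x_n\rangle_i,$$
$$Q=\langle g(t-x_{n-1})\,p_n\rangle_i+\zeta_n(i)-He_n(i),\qquad F_n(i,t)=\frac UD+\frac Q{D^2}.$$
At $t=x_{n-1}(i)$, the equations (3.1) read $p_n(i)=Dx_n(i)-U$ and $Dp_n(i)=Q$. Hence

$$x_n(i)=F_n(i,x_{n-1}(i)). \tag{4.2}$$

For $a\in\Gamma$, with its values $m$ and $J$, put
$$I=[m-J,m+J]\subset[-\tfrac12,\tfrac32],\qquad\Theta(t)=m+\frac J2\tanh\frac{J(t-m)}{\sigma^2},\qquad\tau_a=e^{-J^2/(4\sigma^2)}\le\tau .$$
We say that a pixel $i$ is *near* $a$ if $i\in S_{4\mu}$ and $|i-a|\le\sqrt\rho$.

**Lemma 3.** *Assume Hypotheses 1 and 2. For every $n\ge0$, the following hold.*

*(i) The iterate $x_n$ takes values in $[-\frac12,\frac32]$, and $|e_n|\le\tau$ outside $S_\mu$.*

*(ii) If $i$ is near $a$, then $x_n(i)\in I$ and $[e_n]_i\le C\tau_a^4$.*

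*(iii) The weights $\omega_{x_n}$ are $\mu$-accurate with $\omega_*=e^{-4/\sigma^2}$.*

*(iv) If $i$ is near $a$, then $\|F_{n+1}(i,\cdot)-\Theta\|_{C^1(I)}\le\tau$.*

*Moreover, for $n\ge1$, for $i,j$ near $a$, and for $t\in I$,*

$$|F_n(i,t)-F_n(j,t)|\le C_\sigma(|i-j|/\rho+\rho). \tag{4.3}$$

*Proof.* Outside $S_\mu$, the distance to $\Gamma$ exceeds $\sqrt M\ell$, so $|e_0|\le C\mu$ there. Hence $[e_0]_i\le C\mu\le C\tau_a^4$. Near $a$, the value $\varphi_\ell*f$ is within $C\sqrt\rho$ of an average of $m\pm J/2$. This proves (i) and (ii) for $n=0$.

Assume (i) and (ii) at step $n$. All weights are then at least $e^{-4/\sigma^2}$. Consider two neighbors outside $S_\mu$. If they lie in the same region, then $1-\omega\le9\tau^2/\sigma^2\le c_1$. If they lie in different regions, within $3\sqrt\rho$ of $a\in\Gamma$, then
$$\omega\le e^{-(J-3\tau)^2/\sigma^2}\le2\tau_a^4 .$$
This proves (iii) for large $M$.

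It also shows that $\lambda\le2\tau^4$ everywhere, and that $[\lambda]_i\le C\tau_a^4+Ce^{-c/\sqrt\rho}\le C\tau_a^4$ for $i$ near $a$. Proposition 1 gives $|e_{n+1}|\le C\tau^4\le\tau$ outside $S_\mu$, and
$$[e_{n+1}]_i+[p_{n+1}]_i\le C\tau_a^4\qquad(i\text{ near }a).$$
The constant here does not depend on the constant assumed in (ii).

Now let $i$ be near $a$. Each of the two regions occupies a fraction $\frac12+O(\mu)$ of $B_i$, and on them $x_{\rm gt}$ is within $C\sqrt\rho$ of $f_\pm=m\pm J/2$. Put
$$D^0=\tfrac12\sum_\pm g(t-f_\pm),\qquad U^0=\tfrac12\sum_\pm g(t-f_\pm)f_\pm .$$
Then $U^0/D^0=\Theta$. By the preceding bounds, the functions defining $F_{n+1}(i,\cdot)$ satisfy
$$\|D-D^0\|_{C^1(I)}+\|U-U^0\|_{C^1(I)}+\|Q\|_{C^1(I)}\le C\sigma^{-2}\tau_a^4 .$$

Every $t\in I$ is within $J/2$ of $f_+$ or $f_-$. So $D^0\ge\tau_a/2$ on $I$, and also $|(D^0)'|\le C\sigma^{-2}D^0$. Write
$$D=D^0(1+r_1),\qquad U=D^0(\Theta+r_2),\qquad Q=(D^0)^2r_3 .$$
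Each $r_l$ has $C^1$ norm at most $C\sigma^{-4}\tau_a^2$. Therefore
$$\|F_{n+1}(i,\cdot)-\Theta\|_{C^1(I)}\le C\sigma^{-6}\tau_a^2\le\tau,$$
which is (iv). By (4.2), $x_{n+1}(i)\in I$. Every pixel of $S_\mu$ is near some $a$, so (i) and (ii) hold at step $n+1$.

For (4.3), note that $D\ge e^{-4/\sigma^2}$ and that $x_n,p_n$ are bounded. Also, both $b^{-1}|B_i\triangle B_j|$ and $\sum_l|H(i,l)-H(j,l)|$ are at most $C|i-j|/\rho$, and $|\zeta_n|\le C\rho$. ∎

### 4.2 A comparison principle

The maps $F_n(i,\cdot)$ need not be monotone, but they preserve a weaker order. Put
$$I^+=[m+J/4,m+J],\qquad I^-=[m-J,m-J/4],$$
and let $\chi$ be the projection onto $[m-J/4,m+J/4]$. For $t,t'\in I$, write $t\succ_\eta t'$ if $t-t'\ge2\eta$, or if both lie in $I^+$, or if both lie in $I^-$. In each case $\chi(t)\ge\chi(t')$.

**Lemma 4.** *Let $\sigma$ be small and $\|F-\Theta\|_{C^1(I)}\le\tau$. Then $|F'|\le\sigma^{-2}$ on $I$, and $F$ maps $I^\pm$ to within $2\tau$ of $m\pm J/2$. For $t,t'\in I$,*

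$$|F(t)-F(t')|\le\tfrac12|t-t'|+\sigma^{-2}|\chi(t)-\chi(t')|. \tag{4.4}$$

*Furthermore, let $0<\eta\le\gamma/240$. If $t\succ_\eta t'$, $|\bar t-F(t)|\le\eta$ and $|\bar t'-F(t')|\le\eta$, then $\bar t\succ_\eta\bar t'$.*

*Proof.* We have $0\le\Theta'\le1/(2\sigma^2)$. On $I^\pm$ we have $\Theta'\le2\tau^2/\sigma^2$ and $|\Theta-(m\pm J/2)|\le\tau^2$. This gives the assertions up to (4.4). It also gives the last assertion when $t,t'$ lie in the same interval $I^\pm$.

It remains to treat the case where $t-t'\ge2\eta$ and $\bar t,\bar t'$ do not lie in the same interval $I^\pm$. Since $\Theta$ is increasing and $\tau+\eta\le J/8$, we have $\Theta(t')<m+3J/8$ and $\Theta(t)>m-3J/8$. As $\tanh1>3/4$, the interval $[t',t]$ contains a point within $\sigma^2/J$ of $m$. Within $2\sigma^2/J$ of $m$ we have $\Theta'\ge J^2/(30\sigma^2)$. Hence
$$\bar t-\bar t'\ge\min\Big\{\frac{J^2(t-t')}{30\sigma^2},\frac J{30}\Big\}-\tau(t-t')-2\eta\ge2\eta .\qquad∎$$

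## 5 Edge formation and error estimates for Algorithm 1

### 5.1 Propagation of symmetry

The value $m$ is an unstable fixed point of $\Theta$. Lemma 3 only gives $|F_n(i,m)-m|\le\tau$, which would allow the edge to settle at a distance proportional to $\rho$ from $\Gamma$. The next result replaces $\tau$ by $O(\rho)$ at the edge itself.

**Proposition 2.** *Assume Hypotheses 1 and 2. If $a\in\Gamma$ and $o\in P$ satisfy $|o-a|\le h$, then*
$$|F_n(o,m)-m|\le C_M\rho\qquad\text{for all }n\ge1 .$$

*Proof.* Let $j'=2o-j$ be the reflection of a pixel through $o$. Put $r=\frac12\sqrt{\gamma\mu\rho}$ and
$$W=\{j:|j-o|\le r\},\qquad W_0=\{j:|j-o|\le r/2\},\qquad Z=\{j\in W:|(j-o)\cdot\nu|\le2\mu\rho\}.$$
These sets are invariant under the reflection. Within distance $3r/2$ of $a$, the exceptional set in (2.1) lies in the strip $|(\xi-a)\cdot\nu|<\mu\rho/3$. This has two consequences.

- If $j\in W\setminus Z$, then $j\notin S_\mu$, $|x_n(j)-f^a(j)|\le2\tau$, and $f^a(j')=2m-f^a(j)$.
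- If $j\in W$ and $|(j-o)\cdot\nu|\le3\mu\rho$, then $j$ is near $a$.

Let $\Lambda(j)=1+|j-o|^2/\rho^2$. We will use that

$$1\le C_M\rho\Lambda(j)\qquad\text{if }|j-o|\ge r/4 . \tag{5.1}$$

Define the symmetry defects on $W$ by
$$\delta_n(j)=x_n(j)+x_n(j')-2m,\qquad\pi_n(j)=p_n(j)+p_n(j'),$$
and extend them by zero to $P$. Put $\pi_0=0$, and define $\delta_{\rm gt}$ from $x_{\rm gt}$ in the same way as $\delta_n$. We shall find $A\ge M$, of size $C_M$, such that

$$[\delta_n]_i+[\pi_n]_i\le A\rho\Lambda(i)\qquad(i\in P,\ n\ge0). \tag{5.2}$$

*Step 1: the ground truth and the initial image.* By (2.1),
$$|\delta_{\rm gt}(j)|\le C\rho\Lambda(j)+2\cdot\mathbf 1\{|(j-o)\cdot\nu|\le C\rho^2\Lambda(j)\}.$$
The set in the indicator occupies at most a fraction $C\rho\Lambda(i)$ of the disc of radius $\rho$ around any pixel $i$. Hence

$$[\delta_{\rm gt}]_i\le C\rho\Lambda(i). \tag{5.3}$$

Let $\Upsilon(t)=\int\varphi(\xi)\operatorname{sign}(t-\xi\cdot\nu)\,d\xi$. This function is odd and increases from $-1$ to $1$. Uniformly in $\nu$, its derivative is bounded above, and is bounded away from zero on compact sets.

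Within distance $\gamma$ of $a$, the section of the exceptional set in (2.1) at tangential coordinate $t$ has length at most $Ct^2$. Convolving (2.1) with $\varphi_\ell$ therefore gives
$$|\varphi_\ell*(f-f^a)|(j)\le C(\ell+|j-a|+|j-a|^2/\ell)\qquad(j\in W).$$
Replacing $a$ by $o$ costs at most $Ch/\ell$. Thus

$$\Big|x_0(j)-m-\frac J2\Upsilon\Big(\frac{(j-o)\cdot\nu}{\ell}\Big)\Big|\le CM\rho\Lambda(j)\qquad(j\in W). \tag{5.4}$$

So (5.2) holds for $n=0$ if $A\ge CM$. Assume that it holds up to step $n$.

*Step 2: the linear solve.* Let $\omega=\omega_{x_n}$, and put $(E_1,E_2)=\mathcal A(\delta_{n+1},\pi_{n+1})$ for this graph. For $i\in W_0$, add the equations at $i$ and $i'$. The neighborhoods and the kernel $\psi$ are symmetric, and the tails of $H$ outside $W$ are exponentially small. Since $x_{n+1}$ and $p_{n+1}$ are bounded, we get
$$|E_1(i)|+|E_2(i)|\le\frac Cb\sum_{j\in B_i}|\omega(i,j)-\omega(i',j')|+C\mathcal M\delta_{\rm gt}(i)+C\rho .$$
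Outside $W_0$ we have $|E_1|+|E_2|\le C\le C_M\rho\Lambda$, by (5.1).

Since $g$ is even,
$$\omega(i',j')=g\big(x_n(i)-x_n(j)-\delta_n(i)+\delta_n(j)\big).$$
Therefore $|\omega(i,j)-\omega(i',j')|\le\sigma^{-1}(|\delta_n(i)|+|\delta_n(j)|)$. If $i,j\notin Z$, the two arguments of $g$ are within $4\tau$ of the same number among $0,\pm J$. In that case the factor $\sigma^{-1}$ improves to $C\tau\sigma^{-2}$.

Consider now the function $\Phi$ of Lemma 2. By (5.3), on $W_0\setminus Z$ it is at most
$$C\tau\sigma^{-2}(|\delta_n|+\mathcal M\delta_n)+C_\sigma\big(\mu|\delta_n|+\mathcal M(\mathbf 1_Z\delta_n)\big)+C\rho\Lambda .$$
On $W_0\cap Z$ it is at most $C_\sigma(|\delta_n|+\mathcal M\delta_n+\rho\Lambda)$. Lemma 2 and (2.2)–(2.4) give

$$[\delta_{n+1}]_i+[\pi_{n+1}]_i\le(C\tau\sigma^{-2}+C_\sigma\mu)[\delta_n]_i+C_\sigma[\mathbf 1_Z\delta_n]_i+C_M\rho\Lambda(i). \tag{5.5}$$

*Step 3: the defect in the strip.* At individual pixels of $Z$, the defect can grow exponentially in $n$. We show that its sum across the strip does not.

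Let $j\in Z\cap W_0$, $t\in I$ and $1\le k\le n$. Consider the functions $D,U,Q$ that define $F_k$. Replacing $(j,t)$ by $(j',2m-t)$ turns them into $D$, $2mD-U$ and $-Q$, up to errors bounded by
$$C_\sigma\big([\delta_{k-1}]_j+[\delta_k]_j+[\pi_k]_j+[\delta_{\rm gt}]_j+\rho\big).$$
Since $D\ge e^{-4/\sigma^2}$, the induction hypothesis gives

$$|F_k(j,t)+F_k(j',2m-t)-2m|\le C_\sigma A\rho\Lambda(j). \tag{5.6}$$

Choose a signed coordinate vector $\mathbf e$ with $\mathbf e\cdot\nu\ge1/\sqrt2$. Divide the lattice strip $|(j-o)\cdot\nu|\le2\mu\rho$ into maximal segments parallel to $\mathbf e$. Each segment $\Sigma$ has length at most $6\mu\rho$ and contains $|\Sigma|\ge\ell/h$ pixels.

Fix $\Sigma\subset W_0$, and put $\eta=C'_\sigma A\rho\max_\Sigma\Lambda$. Choose $C'_\sigma\ge1$ so large that, within distance $\ell$ of $\Sigma$, the right-hand sides of (5.4) and (5.6) and the term $C_\sigma\rho$ in (4.3) are at most $\eta/2$. This is possible independently of $M$, because $A\ge M$. We claim that

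$$\sum_{j\in\Sigma}|\delta_n(j)|\le C_\sigma\eta|\Sigma|. \tag{5.7}$$

The claim is trivial if $\eta\ge c$, so we may assume that $\eta$ is smaller than any prescribed constant $c$. Let $C_2\ge1$ be a large constant, independent of $\sigma$ and $M$. Since $\ell\eta\ge\rho^2\ge h$, there is a positive integer multiple $v$ of $h\mathbf e$ with
$$C_2\ell\eta\le|v|\le2C_2\ell\eta\le\ell .$$

For $j\in\Sigma$ and $0\le k\le n$, consider the four sequences
$$t_k=x_k(j),\qquad\tilde t_k=2m-x_k(j'),\qquad t_k^\pm=x_k(j\pm v).$$
Each follows the maps $F_k(j,\cdot)$ with an error of at most $\eta$ per step. For $t_k$ this is (4.2), and for $\tilde t_k$ it is (5.6). For $t_k^\pm$ it follows from (4.3), because $C_\sigma|v|/\rho\le2C_\sigma C_2\eta/M\le\eta/2$ for large $M$.

Take two arguments of $\Upsilon$ that differ by $v\cdot\nu/\ell\le1$. Their values are both at least $3/4$, or both at most $-3/4$, or they differ by at least $cC_2\eta$. For large $C_2$, (5.4) therefore gives
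$$t_0^+\succ_\eta t_0\succ_\eta t_0^-,\qquad t_0^+\succ_\eta\tilde t_0\succ_\eta t_0^- .$$
By Lemma 4, these relations persist for all $k\le n$. Consequently
$$\sum_{j\in\Sigma}|\chi(t_k)-\chi(\tilde t_k)|\le\sum_{j\in\Sigma}\big(\chi(x_k(j+v))-\chi(x_k(j-v))\big)\le\frac{J|v|}h\le C\eta|\Sigma|,$$
where the middle sum telescopes.

Since $\delta_k(j)=t_k-\tilde t_k$, inequality (4.4) now gives
$$\sum_\Sigma|\delta_k|\le\tfrac12\sum_\Sigma|\delta_{k-1}|+C_\sigma\eta|\Sigma|.$$
As $|\delta_0|\le\eta$ on $\Sigma$, this proves (5.7).

On each segment, $\Lambda$ and the weight in $[\cdot]_i$ vary by a bounded factor. The pixels of $Z$ on segments not contained in $W_0$ satisfy (5.1). So (5.7) and (2.4) give

$$[\mathbf 1_Z\delta_n]_i\le(C_\sigma\mu A+C_M)\rho\Lambda(i). \tag{5.8}$$

*Step 4: closing the induction.* By (5.5) and (5.8),
$$[\delta_{n+1}]_i+[\pi_{n+1}]_i\le\big((C\tau\sigma^{-2}+C_\sigma\mu)A+C_M\big)\rho\Lambda(i),$$
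with constants independent of $A$. Choose $\sigma$ so that $C\tau\sigma^{-2}\le1/4$. Then choose $M$ so that $C_\sigma\mu\le1/4$, and finally take $A\ge2C_M$. This proves (5.2) for all $n$.

Hence (5.6) holds for all $k$. Taking $j=o$ and $t=m$ in it proves the proposition. ∎

### 5.2 Geometric sharpening and the plateau

**Theorem 5.1.** *Let $\sigma$ be sufficiently small, and let $M$ be sufficiently large in terms of $\sigma$. There are $C_*,\rho_0>0$, depending only on $\gamma,C_0,\psi,\varphi,\sigma,M$, with the following property.*

*Let $f\in\mathcal C_\gamma$, $\rho\le\rho_0$ and $h\le\rho^2$, and assume Hypotheses 1 and 2. Then the iterates (4.1) satisfy, for all $n\ge0$ and $i\in P$,*

$$|x_n(i)-x_{\rm gt}(i)|\le3e^{-\beta}\qquad\text{if }\ \operatorname{dist}(i)\ge C_*(\rho\beta^{-n}+\rho^2), \tag{5.9}$$

$$|x_n(i)-x_{\rm gt}(i)|\ge\gamma/4\qquad\text{if }\ \operatorname{dist}(i)+\rho^2\le\rho\sigma^{2n}/C_* , \tag{5.10}$$

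*where $\beta=\gamma^2/(4\sigma^2)$.*

With these parameters, the number of steps needed to reach width $O(\rho^2)$ is therefore of exact order $\log(1/\rho)/\log(1/\sigma)$.

*Proof.* Outside $S_\mu$, (5.9) follows from Lemma 3. For large $C_*$, (5.10) concerns only pixels of $S_\mu$. So let $i\in S_\mu$, and let $a$ be the closest point of $\Gamma$. We treat the brighter side; the darker side is symmetric.

By Proposition 2, (4.3) and (5.4),

$$|F_k(i,m)-m|\le C_\sigma\frac{\operatorname{dist}(i)}\rho+C_M\rho,\qquad\Big|x_0(i)-m-\frac J2\Upsilon\Big(\frac{\operatorname{dist}(i)}\ell\Big)\Big|\le C_M\rho . \tag{5.11}$$

Put $d=\min\{\operatorname{dist}(i)/\ell,1\}$, so that $\operatorname{dist}(i)/\rho\le\mu d$. Under the condition in (5.9), we have $d\ge C_*(\beta^{-n}+\rho)$. For large $M$ and $C_*$, (5.11) gives a constant $c$ such that
$$x_0(i)-m\ge cd\ge|F_k(i,m)-m|\qquad(k\ge1).$$

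Hence, by Lemma 3(iv), whenever $cd\le t-m\le\sigma^2/J$,
$$F_k(i,t)-m\ge\Big(\frac{J^2\tanh1}{2\sigma^2}-2\Big)(t-m)\ge\beta(t-m).$$
For large $C_*$ we have $n\ge2$ and $\beta^{n-2}cd\ge1$. So $x_k(i)-m>\sigma^2/J$ for some $k\le n-2$. The next value lies in $I^+$. By Lemma 4, all later values are within $2\tau$ of $m+J/2$. Since $|x_{\rm gt}(i)-m-J/2|\le C\rho$, this proves (5.9).

For (5.10), combine (5.11) with $|\partial_tF_k|\le\sigma^{-2}$. This gives
$$|x_n(i)-m|\le C_M\sigma^{-2n}\big(\operatorname{dist}(i)/\rho+\rho\big)\le C_M/C_*\le\gamma/8 .$$
On the other hand, $|x_{\rm gt}(i)-m|\ge\gamma/2-C\rho$. ∎

### 5.3 The error of the final reconstruction

We enlarge $C_*$, if necessary, so that $C_*\ge2/c_1$.

**Theorem 5.2.** *Under the assumptions of Theorem 5.1, Algorithm 1 takes $O(\log(1/\rho))$ sharpening steps and $O(\log\log(1/\rho))$ finishing steps, and*
$$\|\hat x-x_{\rm gt}\|_2^2\le C_M\rho^2 .$$
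*If $\Gamma\ne\emptyset$, then $\|x_0-x_{\rm gt}\|_2^2\ge\rho/C_M$.*

*Proof.* The step counts are immediate, and the last assertion follows from (5.10) with $n=0$.

Put now $\mu=2C_*\rho$ and $\beta_0=\beta$. We prove by induction that
$$|x_{n_1+k}-x_{\rm gt}|\le C_3e^{-\beta_k}\qquad\text{outside }S_\mu,$$
where $C_3\ge3$ depends only on the constant in Proposition 1. For $k=0$ this is (5.9).

Assume the bound for $k$. The next graph has $\omega_*=e^{-\beta_{k+1}}\ge C_*\sqrt\rho$, so $\rho\le\mu\le c_1\omega_*^2$. Consider two neighbors outside $S_\mu$. If they lie in the same region, then $\beta_{k+1}\le2\beta_k$ gives
$$1-\omega\le(2C_3e^{-\beta_k}+C\rho)^2/\sigma_{k+1}^2\le C\beta_ke^{-2\beta_k}\le c_1 .$$
If they lie in different regions, their values differ by at least $\gamma/2$, so $\omega=\omega_*\le c_1$.

The graph is thus $\mu$-accurate, and $\lambda\le\omega_*\mathbf 1_{S_1}$. Proposition 1 bounds the new error outside $S_\mu$ by $C(\mu+\omega_*)\le C_3\omega_*$. This completes the induction.

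In the last step $\omega_*=C_*\sqrt\rho$. Since $h^2|S_1|\le C\rho$, we have $\|\lambda\|_2^2\le C_M\rho^2$. By Schur's test, the same bound holds for the function $i\mapsto[\lambda]_i$. Proposition 1 then bounds the squared error outside $S_\mu$ by $C_M\rho^2$.

Clipping does not increase the error at any pixel. After clipping, $S_\mu$ contributes at most $h^2|S_\mu|\le C\mu\rho\le C_M\rho^2$. ∎

## 6 Rates for computed tomography and deblurring

Let $\iota$ embed $X$ as piecewise constant functions, and let $G_t(\xi)=(2\pi t^2)^{-1}e^{-|\xi|^2/(2t^2)}$. In both models below, the data come from the continuous image $f$ through an operator $\mathcal K$, and $K=\mathcal K\iota$.

**Sparse-angle CT.** Let $n_\theta=(\cos\theta,\sin\theta)$, and let $\mathcal R_\theta f$ denote the integrals of $f$ over the lines perpendicular to $n_\theta$. For $\theta_l=l\pi/k$, we observe
$$y_l=\mathcal R_{\theta_l}f+\varepsilon\sqrt k\,\dot W_l,\qquad0\le l<k,$$
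with independent white noises on $[-2,2]$. The factor $\sqrt k$ keeps the total dose fixed.

Let $w_t$ be the windowed ramp filter with Fourier transform $\frac12|\eta|e^{-t^2\eta^2/2}$. Filtered backprojection and the data norm are
$$\Psi_ty(\xi)=\frac1k\sum_l(w_t*y_l)(\xi\cdot n_{\theta_l}),\qquad\|y\|_Y^2=\frac1k\sum_l\int y_l\,(w_\rho*y_l).$$
This is a windowed, finite-angle version of the filtered norm in [1, Appendix A.2].

**Deblurring.** On the torus $(\mathbb R/2\mathbb Z)^2$ we observe $y=\mathcal Kf+\varepsilon\dot W$. Here $\mathcal K$ is a real convolution whose symbol has modulus comparable to $(1+|\eta|)^{-s}$, with $s\ge1/2$. We put
$$\Psi_ty=G_t*\mathcal K^{-1}y,\qquad\|y\|_Y^2=\int(\mathcal K^{-1}y)\,\Psi_\rho y .$$
In this model, constants may also depend on $\mathcal K$.

For CT and deblurring respectively, define
$$\ell_0=\max\Big\{\frac{5\sqrt{\log k}}k,\Big(\varepsilon^2\log\frac1\varepsilon\Big)^{1/5}\Big\},\qquad\ell_0=\Big(\varepsilon^2\log\frac1\varepsilon\Big)^{1/(4+2s)}.$$
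On any grid with $h\le\ell_0^2$, take

$$R=\lceil M\ell_0/h\rceil,\qquad\ell=Rh/M,\qquad x_0=(\Psi_\ell y)|_P . \tag{6.1}$$

**Theorem 6.1.** *In either model there are $\sigma$ and $M$, independent of $k,\varepsilon,N$, such that for small $\ell_0$ and $h\le\ell_0^2$, Algorithm 1 with (6.1) satisfies*
$$\sup_{f\in\mathcal C_\gamma}\mathbb E\|\iota\hat x-f\|_{L^2}^2\le C_M\begin{cases}k^{-2}\log k+(\varepsilon^2\log(1/\varepsilon))^{2/5}&\text{for CT},\\[2pt](\varepsilon^2\log(1/\varepsilon))^{1/(2+s)}&\text{for deblurring}.\end{cases}$$

*Proof.* By Proposition 4 in Appendix A, both hypotheses hold with probability at least $1-2\rho^2$. On that event, use Theorem 5.2, the bound $\|\iota x_{\rm gt}-f\|_{L^2}^2\le Ch$, and $\rho\le2M\ell_0$. Off that event, the squared error is at most $1$. ∎

The exponents cannot be improved, even for binary images.

**Proposition 3.** *For large $k$ and small $\varepsilon$, every estimator has worst-case mean squared error, over the binary images in $\mathcal C_\gamma$, at least*
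$$c\big(k^{-2}+(\varepsilon^2/\log(1/\varepsilon))^{2/5}\big)\quad\text{for CT},\qquad c\,(\varepsilon^2/\log(1/\varepsilon))^{1/(2+s)}\quad\text{for deblurring}.$$

*Proof.* In polar coordinates about the center of $\Omega$, consider the two sets $\{r<\frac14\pm ck^{-2}\sin k\theta\}$. For small $c$, their indicators belong to $\mathcal C_\gamma$. Reflection in the central axis of direction $n_{\theta_l}$ exchanges the two sets and preserves $\mathcal R_{\theta_l}$. So they have identical CT data, while their symmetric difference has area of order $k^{-2}$.

For the noise terms we use Assouad's lemma [14, Theorem 2.12] in the following form. Suppose that $n$ signs control perturbations on disjoint sets. Suppose also that each sign change has squared $L^2$ size at least $\Delta$ and Kullback–Leibler divergence at most $C$. Then the worst-case risk is at least $cn\Delta$.

Take a smooth domain whose boundary contains a horizontal segment and whose indicator lies in $\mathcal C_\gamma$, with a strict margin in the geometric conditions. Let $\phi\ge0$ be a nonzero smooth bump on $(0,1)$ with small $C^2$ norm. For small $t$, the set $E=\{|\xi_2|<t^2\phi(\xi_1/t)\}$ has area of order $t^3$ and lies in a $t\times t^2$ rectangle.

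Let $r=0$ for CT and $r=\lceil s\rceil$ for deblurring. Define signs $\varsigma_j$ by $\sum_j\varsigma_jz^j=\prod_{l<r}(1-z^{2^l})$. Divide the segment into $n\asymp1/t$ blocks of length $2^rt$. On each block, displace the boundary by $\pm t^2\sum_j\varsigma_j\phi(\xi_1/t-j)$. All the resulting indicators lie in $\mathcal C_\gamma$. Changing one sign changes the image by a translate of $\pm u$, where $u=\sum_j\varsigma_j\mathbf 1_{E+(jt,0)}$.

For CT, bounding the chords of the rectangle gives
$$\frac1k\sum_l\|\mathcal R_{\theta_l}u\|_{L^2}^2\le\frac{Ct^3}k\sum_l\min\Big\{t,\frac{t^2}{|\cos\theta_l|}\Big\}\le Ct^5\Big(\frac1{kt}+\log\frac1t\Big).$$
Take $t=(\varepsilon^2/\log(1/\varepsilon))^{1/5}$. If $kt\ge1$, the divergence is bounded and the risk is at least $ct^2$. Otherwise the bound $ck^{-2}$ already dominates.

For deblurring, we have $|\hat u(\eta)|\le C\min\{1,t|\eta|\}^r|\hat{\mathbf 1}_E(\eta)|$. The multiplier $(1+|\eta|^2)^{-1/2}$ has a kernel bounded by $C/|\xi|$. Therefore
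$$\|\mathcal Ku\|_{L^2}^2\le Ct^{2s-1}\iint_{E\times E}\frac{d\xi\,d\xi'}{|\xi-\xi'|}\le Ct^{4+2s}\log\frac1t .$$
The choice $t=(\varepsilon^2/\log(1/\varepsilon))^{1/(4+2s)}$ again gives risk at least $ct^2$. ∎

## Conclusions

For cartoon images, and under Hypotheses 1 and 2, rebuilding the graph improves the order of the reconstruction error. Each step with fixed parameters narrows the transition layer by a factor of order $\sigma^2$, until the layer lies within $O(\rho^2)$ of the true edge. With a short finishing phase, the scheme is minimax up to logarithms for equispaced sparse-angle CT and for blurs of order at least $1/2$.

The results are asymptotic, and the parameters are chosen a priori from the image class, the noise level and the number of angles. The proofs use the quadratic penalty and a data term localized at the scale of the graph. They do not cover $q=1$, corners or junctions, or the error-equation and mixed schemes of [1].

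## Appendix A. Verification of the hypotheses

**Proposition 4.** *In both models of Section 6, with the choice (6.1) and small $\ell_0$, Hypotheses 1 and 2 hold with probability at least $1-2\rho^2$. Here $\psi=\varphi=G_1$, and $C_0$ is independent of $\sigma,M,k,\varepsilon,N$.*

*Proof.* Let $t\in\{\ell,\rho\}$. We first show that $\Psi_t\mathcal K$ has kernel

$$G_t(\xi-\xi')+O(t^4)\qquad\text{on }\Omega\times\Omega . \tag{A.1}$$

For deblurring, the kernel is the periodized Gaussian, so this is immediate.

For CT, the kernel at displacement $\xi$ is $k^{-1}\sum_lw_t(\xi\cdot n_{\theta_l})$. This is the trapezoidal rule for
$$G_t(\xi)=\frac1\pi\int_0^\pi w_t(\xi\cdot n_\theta)\,d\theta .$$
The integrand is entire and $\pi$-periodic in $\theta$, and $|w_t(z)|\le Ct^{-2}e^{(\operatorname{Im}z)^2/t^2}$. For $|\xi|\le\sqrt2$, it is therefore bounded by $Ct^{-6}$ on the strip $|\operatorname{Im}\theta|\le t\sqrt{\log(1/t)}$. Since $kt\ge5\sqrt{\log(1/t)}$, its Fourier coefficient at frequency $2kj$ is at most $Ct^{10|j|-6}$. Summing over $j\ne0$ proves (A.1).

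Next, consider the noise in $\Psi_ty$, and put $s=1/2$ for CT. By Plancherel's identity, this Gaussian field has standard deviation at most $C\varepsilon t^{-1-s}$. Its first derivatives have standard deviation at most $C\varepsilon t^{-2-s}$. Dudley's entropy bound and the Borell–TIS inequality [16] show that, with probability at least $1-t^2$, its supremum norm on $\Omega$ is at most
$$C\varepsilon t^{-1-s}\sqrt{\log(1/t)}\le C\ell_0 .$$
Together with (A.1) for $t=\ell$, this gives Hypothesis 2.

In both models $(Ku,y)_Y=\int(\iota u)\,\Psi_\rho y$. So $K^*y$ consists of the pixel averages of $\Psi_\rho y$, and $(K^*K)(i,j)$ is $h^2$ times the average of the kernel (A.1), with $t=\rho$, over the two pixels. The first-order Taylor term averages to zero. Hence
$$\|K^*K-H\|_{\infty\to\infty}\le C(h^2/\rho^2+\rho^4)\le C\rho^2 .$$

Finally, $|f-\iota x_{\rm gt}|\le Ch$ outside the $h$-neighborhood of $\Gamma$, and it is at most $1$ inside. Thus $|G_\rho*(f-\iota x_{\rm gt})|\le Ch/\rho\le C\rho$. With (A.1) and the noise bound for $t=\rho$, this gives Hypothesis 1. ∎
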